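# Delay and Redundancy in Lossy Source Coding with Feedforward

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamical system approach to lossy compression with feedforward describes a source block by a point of the unit interval, which the encoder computes backwards from the end of the block. We ask what is lost if the encoder may look only $\ell$ symbols ahead of the decoder. We consider variable-rate coding of a finite memoryless source with a finite distortion measure, at a fixed slope of the rate-distortion curve where the rate is positive. We show that the least redundancy decays exponentially in $\ell$, and no faster. When the test channel has full rank, as it does for every binary source, we find the exponent exactly. It is the error exponent for sending a single bit over the test channel with feedback, while keeping the output distributed as the source. For the symmetric binary source with Hamming distortion this is a Chernoff information, and the original dynamical system attains it. Without feedforward, the redundancy for that source is at least of order $\ell^{-2}$.

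## 1 Introduction

A sequential lossless code can approach the entropy much faster than a block code with the same delay. The redundancy of a delay-limited arithmetic code decays exponentially in the delay, while that of block codes typically decays polynomially [2]. In [1], Shayevitz gave a lossy counterpart of arithmetic coding for a decoder with a feedforward link, that is, a decoder that learns each source symbol right after reconstructing it. The description is a point $\theta$ of the unit interval. The decoder reads its reconstruction off $\theta$, and then moves $\theta$ by a piecewise affine map $T_0(\cdot,y)$ selected by the true symbol $y$. These are the maps of posterior matching [3]. The encoder finds $\theta$ by inverting them, starting from the end of the block. However, the inverse maps contract on average, so the leading digits of $\theta$ are usually settled by the first few symbols. How far ahead does the encoder really need to look?

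We study this question in the following setting. The source $Y^\infty$ is i.i.d.-$P_Y$. At step $k$, a *code with delay* $\ell$ emits a possibly empty binary string $B_k$, which is a function of $Y^{k+\ell-1}$. The string belongs to a prefix-free set determined by $(B^{k-1},Y^{k-1})$. The decoder outputs $X_k$ as a function of $(B^k,Y^{k-1})$, and then learns $Y_k$. For a distortion measure $d$ and $\lambda>0$, let

$$F=\min_{P_{X|Y}}\{I(X;Y)+\lambda\,\mathbb E d(X,Y)\}=\min_D\{R(D)+\lambda D\}.$$

The *redundancy* of a code is its height above the supporting line of slope $-\lambda$ to the rate-distortion curve:

$$\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\mathbb E\big[\,|B_k|\ln 2+\lambda d(X_k,Y_k)\big]-F .$$

Let $\rho(\ell)$ be its infimum over codes with delay $\ell$. For finite alphabets, finite $d$ and positive rate, we prove that $\rho(\ell)$ lies between two decaying exponentials. If the rank of the test channel equals the size of the source alphabet, the two exponents coincide, and are given by a recursion on the unit interval (Theorem 1).

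Feedforward does not lower the rate-distortion function of a memoryless source [4], [5], but it is known to simplify coding [1], [6]. Those works use blocks. A block code of length $\ell$ has delay $\ell$, and under regularity conditions ordinary block codes have redundancy of order $(\ln\ell)/\ell$; see [7], and [8] for recent exact coefficients. Fixed-rate coding with lookahead was formulated as a dynamic program in [9]. The closest work is [2], which gives upper and lower bounds on the lossless exponent. We know of no earlier exponential bound, in either direction, for the lossy problem considered here.

## 2 Preliminaries

Logarithms are natural, and $m(u)=\min(u,1-u)$. The letters $c,K$ denote positive constants that do not depend on $\ell$ and may change between appearances. The alphabets $\mathcal X,\mathcal Y$ are finite, $p_{\min}=\min_yP_Y(y)>0$, and $0\le d\le d_{\max}<\infty$. For a function $v$ on $\mathcal Y$, we write $\mathbb Ev$ for $\mathbb Ev(Y)$. A joint law attaining $F$ is called *optimal*. We assume throughout that optimal laws have positive rate, that is,

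$$F<\lambda D_0,\qquad D_0=\min_x\mathbb Ed(x,Y).\tag{1}$$

We use the Kuhn–Tucker conditions [10] in the following form. There is a positive function $z$ with $F=-\mathbb E\ln z(Y)$ such that the functions

$$L_x(y)=e^{-\lambda d(x,y)}/z(y)$$

satisfy $\mathbb EL_x\le1$ for all $x$, and every optimal law has the form $P_X(x)P_Y(y)L_x(y)$. In particular, the redundancy of a code is $\limsup n^{-1}\mathbb E\Gamma_n$, where

$$\Gamma_n=\sum_{k\le n}\big(|B_k|\ln2-\ln L_{X_k}(Y_k)\big).$$

The optimal laws form a convex set. Fix one whose $X$-marginal $\pi$ has the largest support, $\mathcal X_0$. The *test channel* takes $x\in\mathcal X_0$ to $y$ with probability $P_Y(y)L_x(y)$. Thus $\mathbb EL_x=1$ on $\mathcal X_0$, and $\sum_x\pi(x)L_x\equiv1$. The channel has *full rank* if $\{L_x\}_{x\in\mathcal X_0}$ spans $\mathbb R^{\mathcal Y}$. Define

$$b=\max_{x,y}|\ln L_x(y)|,\qquad \Lambda(s)=\max_{x\in\mathcal X_0}\big(-\ln\mathbb EL_x^s\big),\qquad E_{\rm C}=\max_{0\le s\le1}\Lambda(s).$$

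So $E_{\rm C}$ is the largest Chernoff information between $P_Y$ and a row of the test channel. By (1), some $L_x$ with $x\in\mathcal X_0$ is nonconstant. Hence $E_{\rm C}>0=\Lambda(0)=\Lambda(1)$.

Let $\mathcal L$ be the cone of nonnegative combinations of $\{L_x\}_{x\in\mathcal X_0}$, and let

$$\mathcal V=\{v:\ v\in\mathcal L,\ 1-v\in\mathcal L\}.$$

This set is compact and convex, and contains the constants in $[0,1]$. We record three facts.

- If $v\in\mathcal L$ has mean $u$, then $e^{-b}u\le v\le e^bu$. By concavity, also $\mathbb Ev^s\ge e^{-\Lambda(s)}u^s$.
- If $P_X$ is an optimal marginal and $0\le\gamma\le P_X(x)$, then $1-\gamma L_x\in\mathcal L$.
- Suppose $m(u)\le P_X(x)$ for such a marginal. Put $v=uL_x$ if $u\le\frac12$, and $v=1-(1-u)L_x$ otherwise. Then

$$v\in\mathcal V,\qquad \mathbb Ev=u,\qquad \mathbb E\,m(v)^s\le m(u)^s\,\mathbb EL_x^s.\tag{2}$$

The *steps* of a martingale $U_j=U_j(Y^j)$ are the functions $v_j=U_j(Y^{j-1},\cdot)$. The martingale is *admissible* if all its steps lie in $\mathcal V$. For $\psi:[0,1]\to[0,\infty]$, define

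$$\mathcal T\psi(u)=\inf\{\mathbb E\psi(v):\ v\in\mathcal V,\ \mathbb Ev=u\}.$$

This operator is monotone and positively homogeneous, and $\mathcal T\psi\le\psi$. If $\psi$ is lower semicontinuous (l.s.c.), the infimum is attained and $\mathcal T\psi$ is l.s.c. The iterate $\mathcal T^n\psi(u)$ is the infimum of $\mathbb E\psi(U_n)$ over admissible martingales started at $u$. By the first fact, such a martingale cannot cross $\frac12$ within $n$ steps if $m(u)\le\frac12e^{-bn}$. Therefore

$$\mathcal T^nm^s(u)\ge e^{-n\Lambda(s)}m(u)^s\qquad\text{if }m(u)\le\tfrac12e^{-bn},\quad 0<s\le1.\tag{3}$$

Admissible martingales are exactly the posteriors of one bit sent over the test channel by a randomized feedback encoder that keeps the output i.i.d.-$P_Y$. So $\mathcal T^nm(u)$ is the least error probability for a bit with prior $u$ after $n$ such channel uses. Define

$$\alpha_n=\inf_{0<u<1}\frac{\mathcal T^nm(u)}{m(u)},\qquad \beta_n(s)=\sup_{0<u<1}\frac{\mathcal T^nm^s(u)}{m(u)^s}.$$

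The sequence $\alpha_n\in[e^{-bn},1]$ is supermultiplicative. The sequence $\beta_n(s)$ is submultiplicative, and lies in $[e^{-n\Lambda(s)},1]$ by (3). Our two exponents are

$$\overline E=\lim_n\frac1n\ln\frac1{\alpha_n}=\inf_n\frac1n\ln\frac1{\alpha_n},\qquad \underline E=\sup_{n\ge1,\ 0<s<1}\frac1n\ln\frac1{\beta_n(s)}.$$

Since $\frac12\alpha_n\le\mathcal T^nm(\frac12)\le\beta_n(s)$, we have $\underline E\le\overline E$. When they are equal, both equal the decay exponent of $\mathcal T^nm(\frac12)$.

## 3 Coding without Feedforward

We first check that sequential operation alone does not give exponential decay. A code *ignores the feedforward* if its prefix-free sets depend only on $B^{k-1}$, and $X_k$ depends only on $B^k$.

**Proposition 1.** *Suppose that no $L_x$, $x\in\mathcal X$, is constant. Then every code with delay $\ell$ that ignores the feedforward has redundancy at least $c/\ell^2$.*

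*Proof.* Suppose the redundancy is less than $1/N$. Let $\mathbb P$ be the law of $(B^{k+N},Y^{k+N})$, and let $\mathbb Q$ agree with it up to step $k$. For $j>k$, $\mathbb Q$ draws $B_j$ from its prefix-free set with weights $2^{-|B_j|}$, and then draws $Y_j$ with weights $P_YL_{X_j}$. Both sets of weights sum to at most one. With $q_j=\mathbb P(B^j|Y^j)$, we have

$$\ln\frac{d\mathbb P}{d\mathbb Q}=G+\ln q_{k+N}-\ln q_k,\qquad G=\sum_{j=k+1}^{k+N}\ln\frac{P_Y(Y_j)}{\mathbb Q(B_j|B^{j-1})\,\mathbb Q(Y_j|X_j)}\le\Gamma_{k+N}-\Gamma_k .$$

The delay constraint gives $\mathbb E|\ln q_j|=H(B^j|Y^j)\le\ell\ln|\mathcal Y|$. Summing over $k=0,N,2N,\dots$, we find a $k$ with $D(\mathbb P\|\mathbb Q)\le1$. Then $\mathbb E|\ln (d\mathbb P/d\mathbb Q)|\le1+2/e<2$. So the event $|G|\le4+4\ell\ln|\mathcal Y|$ has $\mathbb P$-probability at least $\frac12$.

Under $\mathbb Q$, the strings are generated without looking at $Y_{k+1},Y_{k+2},\dots$. Given all the strings, $G$ is a constant plus $N$ independent bounded terms whose variances are bounded below. By the Berry–Esseen theorem, the same event has $\mathbb Q$-probability at most $K\ell/\sqrt N$. Data processing gives $1\ge\frac12\ln\frac{\sqrt N}{K\ell}-\ln2$, so $N=O(\ell^2)$. ∎

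## 4 Coding with Feedforward

### 4.1 Motivation

In a code with no redundancy, each $Y_k$ would look like the output of the test channel driven by $X_k$. The answer to a yes/no question about $X_k$ would then be a bit sent over that channel. The delay constraint would make this bit decodable without error from $\ell$ outputs. That is impossible over a strictly positive channel, and the redundancy pays for the remaining error. In the other direction, a feedback transmission scheme with i.i.d.-$P_Y$ output becomes a compression protocol when the source encoder plays the role of the channel decoder.

Two obstacles separate these observations. The first argument gives the exponent of the most favorable prior, while a protocol must handle every prior. Moreover, a protocol has many undecided bits at once, and each needs the full exponent. We treat the first obstacle in Section 4.2 and the second in Section 4.5.

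### 4.2 A Single Bit

**Lemma 1.** *We have $\underline E>0$. If a letter attaining $E_{\rm C}$ has probability at least $\frac12$ under some optimal law, then $\underline E\ge E_{\rm C}$.*

*Proof.* Take $x\in\mathcal X_0$ with $L_x$ nonconstant, and let $\xi=\pi(x)(L_x-1)$. For $v=u+u(1-u)\xi$ we have $v=u(1+(1-u)\xi)$ and $1-v=(1-u)(1-u\xi)$. Both lie in $\mathcal L$, so $v\in\mathcal V$. With $\psi(u)=\sqrt{u(1-u)}$,

$$\mathbb E\psi(v)=\psi(u)\,\mathbb E\sqrt{(1+(1-u)\xi)(1-u\xi)}.$$

The last expectation is continuous in $u\in[0,1]$, and is less than one by the AM–GM inequality. So $\mathcal T\psi\le q\psi$ for some $q<1$, which gives $\beta_n(\frac12)\le\sqrt2\,q^n$. Under the second hypothesis, (2) applies to every $u$ and gives $\beta_1(s)\le e^{-E_{\rm C}}$ at the maximizing $s$. ∎

The next lemma finds a single prior that is favorable at all times.

**Lemma 2.** *Let $0<E<E'<\overline E$. There exist $s,u_0\in(0,1)$ such that $\Lambda(s)>E$ and $\mathcal T^nm^s(u_0)\le Ke^{-E'n}$ for all $n$. In particular, $\overline E\le E_{\rm C}$.*

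*Proof.* Let $\psi_0=m$ and $\psi_{r+1}=\max(m,e^{E'}\mathcal T\psi_r)$. These functions are l.s.c. and nondecreasing in $r$, and $\psi_r\le e^{E'r}m$. For $r\ge1$, let

$$A_r=\{u\in(0,1):\psi_r(u)=m(u)\}.$$

If $A_r$ were empty, we would have $\psi_r=e^{E'}\mathcal T\psi_{r-1}\le e^{E'}\mathcal T\psi_r$. Then $e^{E'r}\mathcal T^nm\ge\mathcal T^n\psi_r\ge e^{-E'n}m$ for all $n$, contradicting $E'<\overline E$. By (3) with $s=1$, the sets $A_r$ lie in $\{m\ge\frac12e^{-b}\}$. They are therefore nonempty, compact and nested, and share a point $u_0$.

Let $\psi=\sup_r\psi_r$. Minimization over a compact set commutes with increasing limits of l.s.c. functions. Hence

$$\psi\ge m,\qquad \mathcal T\psi\le e^{-E'}\psi,\qquad \psi(u_0)<\infty .$$

Admissible martingales from $u_0$ stay in $(0,1)$, and $\mathcal T^n\psi(u_0)\to0$. So the infimum of $\psi$ over $(0,1)$ is zero.

Now suppose that $\psi\ge c\,m^s$ for some $s\in(0,1]$ with $\Lambda(s)\le E$. This holds for $s=1$. For $u\in(0,1)$, apply (3) with $n=\lfloor b^{-1}\ln\frac1{2m(u)}\rfloor$:

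$$\psi(u)\ge e^{E'n}\mathcal T^n\psi(u)\ge c\,e^{(E'-E)n}m(u)^s\ge c'\,m(u)^{s-\delta},\qquad \delta=(E'-E)/b .$$

Since the infimum of $\psi$ is zero, $s-\delta>0$. So $s$ can be lowered in this way only finitely many times. We end at some $s\in(0,1)$ with $\Lambda(s)>E$ and $\psi\ge c\,m^s$. Then $\mathcal T^nm^s(u_0)\le c^{-1}e^{-E'n}\psi(u_0)$. ∎

With full rank, the difference between two nearby priors can be loaded entirely onto the rarest source symbol. This spreads the favorable exponent to all priors.

**Lemma 3.** *If the test channel has full rank, then $\underline E=\overline E$.*

*Proof.* Take $E,E',s,u_0$ as in Lemma 2, and write $p=p_{\min}=P_Y(y_*)$. For $x\in\mathcal X_0$,

$$\mathbb EL_x^s=\sum_yP_Y(y)^{1-s}\big(P_Y(y)L_x(y)\big)^s\ge p^{1-s}.$$

As $\Lambda(s)>E$, it follows that $q=e^Ep^{1-s}<1$.

By full rank, $\mathcal L$ contains a neighborhood of the constant $1$. So there is an $\varepsilon>0$ such that, whenever $|u-a|\le\varepsilon m(a)$, the following function of mean $u$ lies in $\mathcal V$:

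$$v(y)=a\quad(y\ne y_*),\qquad v(y_*)=u'=a+(u-a)/p.\tag{4}$$

Let $\phi_r=\max_{j\le r}e^{Ej}\mathcal T^jm^s$ and $G_r=\max_{j\le r}e^{Ej}\beta_j(s)=\sup\phi_r/m^s$. For every $v\in\mathcal V$ of mean $u$,

$$\phi_r(u)\le m(u)^s+e^E\,\mathbb E\phi_r(v).\tag{5}$$

If $G_r$ is bounded, then $\underline E\ge E$, which suffices. So assume $G_r\to\infty$, and let $f=\limsup_r\phi_r/G_r$. Then $0\le f\le m^s$, and (5) gives $f\le e^E\mathcal Tf$.

First, if $f(a)=0$, then $f(u)\le K_a|u-a|^s$ for all $u$. This is clear for $a\in\{0,1\}$. For other $a$, and $0<|u-a|\le\varepsilon m(a)$, the step (4) gives

$$\frac{f(u)}{|u-a|^s}\le q\,\frac{f(u')}{|u'-a|^s}.$$

Finitely many iterations lead outside this neighborhood of $a$, where the ratio is at most $(\varepsilon m(a))^{-s}$.

Second, let $a<a'$ be zeros of $f$, and put $\tilde f(u)=f(a+(a'-a)u)$. The map $v\mapsto a+(a'-a)v$ takes $\mathcal V$ into itself, so $\tilde f\le e^E\mathcal T\tilde f$. The previous paragraph gives $\tilde f\le Km^s$. By Lemma 2,

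$$\tilde f(u_0)\le Ke^{En}\,\mathcal T^nm^s(u_0)\to0 .$$

Thus $a+(a'-a)u_0$ is another zero. Starting from $0$ and $1$, we conclude that the zeros of $f$ are dense.

Finally, let $x_*$ attain $\Lambda(s)$. If $m(u)\le\pi(x_*)$, then (2) and (5) give

$$\phi_r(u)/m(u)^s\le1+e^{E-\Lambda(s)}G_r.$$

The remaining $u$ are bounded away from $0$ and $1$. Choose a finite set of zeros so fine that, for each such $u$, one of them is a point $a$ for which (4) is available and $m(u')\le m(u)/p$. On this finite set $\phi_r=o(G_r)$. So (5) gives, uniformly in these $u$,

$$\phi_r(u)/m(u)^s\le1+o(G_r)+qG_r.$$

Taking the supremum over all $u$ yields $G_r\le1+o(G_r)+\max(q,e^{E-\Lambda(s)})G_r$, a contradiction. ∎

### 4.3 A Lower Bound on the Redundancy

For $v:\mathcal Y\to[0,1]$, let

$$\Delta(v)=\min\{I(S,X;Y)+\lambda\mathbb Ed(X,Y)\}-F,$$

where the minimum is over triples with $S$ binary, $Y\sim P_Y$ and $\mathbb P(S=1|Y)=v(Y)$. The function $\Delta$ is nonnegative and l.s.c. If $\Delta(v)=0$, then at the minimum $(X,Y)$ is optimal and $S-X-Y$ is a Markov chain. In that case $v=\sum_xP_{SX}(1,x)L_x$ and $1-v=\sum_xP_{SX}(0,x)L_x$, so $v\in\mathcal V$.

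**Lemma 4.** *For each $r$ there is a $K_r$ such that every $[0,1]$-valued martingale $U_j(Y^j)$, admissible or not, satisfies*

$$\mathbb E\,m(U_r)+K_r\sum_{j=1}^r\mathbb E\Delta(v_j)\ge\tfrac12\alpha_r\,m(U_0).$$

*Proof.* Identify the martingale with $U_r\in[0,1]^{\mathcal Y^r}$. One step multiplies $U_j$ or $1-U_j$ by at most $1/p_{\min}$. So if $m(U_0)\le\frac12p_{\min}^r$, the martingale does not cross $\frac12$, and $\mathbb E\,m(U_r)=m(U_0)$. It remains to treat the martingales with $m(U_0)\ge\frac12p_{\min}^r$ and $\mathbb E\,m(U_r)\le\frac12\alpha_rm(U_0)$. These form a compact set with no admissible member. The l.s.c. function $\sum_j\mathbb E\Delta(v_j)$ is therefore bounded away from zero on it. ∎

**Lemma 5.** $\displaystyle\limsup_{\ell\to\infty}\frac1\ell\ln\frac1{\rho(\ell)}\le\overline E$.

*Proof.* Consider a code with delay $\ell$ and redundancy $\rho$. We may assume $\rho<\frac12(\lambda D_0-F)$. Put

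$$\delta_i=I(X^i;Y_i|Y^{i-1})+\lambda\mathbb Ed(X_i,Y_i)-F\ge0 .$$

By Kraft's inequality and the chain rule,

$$\sum_{i\le n}\mathbb E|B_i|\ln2\ge H(B^n,Y^n)-\sum_{i\le n}H(Y_i|B^i,Y^{i-1})\ge\sum_{i\le n}I(X^i;Y_i|Y^{i-1}).$$

Hence $\sum_{i\le n}\delta_i\le\mathbb E\Gamma_n$.

Fix $k$ and $x$, let $S=\mathbf 1\{X_k=x\}$, and consider the martingale $\mathbb P(S=1|Y^i)$ for $i\ge k-1$. It lies in $\{0,1\}$ once $i\ge k+\ell-1$. Its step $v$ at a time $i\ge k$ satisfies $\mathbb E\Delta(v)\le\delta_i$. Indeed, given $Y^{i-1}$, the triple $(S,X_i,Y_i)$ is a candidate in the definition of $\Delta$, and $(S,X_i)$ is a function of $X^i$. Apply Lemma 4, conditionally on the past, to $N=\lceil\ell/r\rceil$ consecutive blocks of length $r$. This gives

$$K_r\sum_{i=k}^{k+Nr-1}\delta_i\ge(\alpha_r/2)^N\,\mathbb E\,m\big(\mathbb P(X_k=x|Y^{k-1})\big).\tag{6}$$

Let $\hat X_k$ be a most likely value of $X_k$ given $Y^{k-1}$. The expectations in (6), summed over $x$, are at least $\mathbb P(X_k\ne\hat X_k)$. Since $\hat X_k$ is independent of $Y_k$,

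$$\mathbb Ed(X_k,Y_k)\ge D_0-d_{\max}\mathbb P(X_k\ne\hat X_k).$$

The long-run distortion is at most $(F+\rho)/\lambda$. So the lower limit of the averages of $\mathbb P(X_k\ne\hat X_k)$ is at least $c=(\lambda D_0-F)/(2\lambda d_{\max})$. Summing (6) over $x$ and averaging over $k$, we obtain

$$|\mathcal X|K_rNr\,\rho\ge c\,(\alpha_r/2)^N .$$

Let $\ell\to\infty$, and then $r\to\infty$. ∎

### 4.4 The Compression Protocol

Let $\Theta$ be uniform on $\mathcal I=[0,1)$. At step $k$, a *scheme* chooses at most $\kappa=4|\mathcal X|$ points of $\mathcal I$, called *cuts*. A *$k$-word* is a maximal dyadic interval whose interior contains no cut from steps $1,\dots,k$. We identify it with its binary string. The $k$-words refine the $(k-1)$-words, and partition $\mathcal I$ up to finitely many points, which we ignore.

The scheme also assigns a letter of $\mathcal X_0$ to each $k$-word. Both the cuts and the letters are functions of $Y^{k-1}$. The letter $x_k(\Theta)$ of the word containing $\Theta$ enters the test channel, which outputs $Y_k$. The scheme is *matched* if $Y^\infty$ is i.i.d.-$P_Y$. In that case the posterior $\mu_k$ of $\Theta$ given $Y^k$ has density

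$$\prod_{j\le k}L_{x_j(\theta)}(Y_j),\tag{7}$$

which is constant on each $k$-word.

As in [1, Lemma 2], the number of cuts grows only linearly. We use this through the following *counting property*. Let $w$ be a $j$-word, let $k>j$, and measure depth from $w$. At most $\kappa(k-j)$ dyadic subintervals of depth $i$ contain an interior cut by step $k$. Every $k$-word of depth $i+1$ is half of one of these. All the other subintervals lie in $k$-words of depth at most $i$.

Divide time into *epochs* of length $h\le\ell$, and let $g=\lfloor\ell/h\rfloor-1$. Let $w_n$ be the $nh$-word containing $\Theta$. Let $\hat w_n$ be the $nh$-word of $\mu_{(n+g)h}$-mass greater than $\frac12$, if there is one. For $n\le0$, set $w_n=\hat w_n=\mathcal I$. Let $\nu$ be the first $n$ for which $\hat w_n$ does not exist or is not contained in $\hat w_{n-1}$. Both $\hat w_n$ and the event $\{\nu=n\}$ are determined by $Y^{(n+g)h}$. They can therefore be computed from the actual source sequence, and the encoder knows them at the start of epoch $n$.

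**Encoder**

(a) At step $k$ of an epoch $n<\nu$, send the bits that extend the current word to the $k$-word containing $\hat w_n$.

(b) From the start of epoch $\nu$ through step $\tau=(\nu+g)h$, send a shortest extension of the current word to a $k$-word.

(c) After step $\tau$, restart with the empty word.

**Decoder**

(a) Compute the cuts from $Y^{k-1}$. Read bits until the current word is a $k$-word, and output its letter.

(b) Receive $Y_k$. If $k=\tau$, which can now be checked, restart.

This is a code with delay $\ell$. Its strings are prefix-free because the $k$-words are disjoint. The feedforward link lets the decoder detect a failure by itself, so no escape codeword is needed.

**Lemma 6.** *For a matched scheme, let $\mathcal G_n$ be the event that $\hat w_j=w_j$ for all $j\le n$. If $\mathbb P(\mathcal G_{n-1}\setminus\mathcal G_n)\le\varepsilon$ for all $n$, then the protocol has redundancy at most $K\ell\varepsilon$.*

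*Proof.* Let $w$ be the word held at step $k$ of an epoch $n<\nu$. By (7), $\Gamma_k=-\ln\mu_k(w)$, and

$$\mu_k(w)\ge e^{-b\ell}\mu_{(n+g)h}(w)>\tfrac12e^{-b\ell}.$$

There are at most $\ell$ steps of type (b). By the counting property, each sends at most $\lceil\log_2(\kappa+1)\rceil$ bits. So every cycle between restarts, complete or not, adds at most $K\ell$ to $\Gamma$.

The cycle lengths are i.i.d. copies of the stopping time $\tau$. Because the scheme is matched, $\nu$ has the same law for the source as for the channel output. Since $\mathcal G_n\subseteq\{\nu>n\}$, we have $\mathbb P(\nu>n)\ge1-n\varepsilon$, and so $\mathbb E\tau\ge1/(2\varepsilon)$. By the elementary renewal theorem, the expected number of cycles per step tends to $1/\mathbb E\tau\le2\varepsilon$. ∎

### 4.5 Posterior Matching with Priorities

Our schemes are built from one operation. Partition $\mathcal I$ into unions of current words. To each part, *give* a function $v=\sum_xa(x)L_x\in\mathcal L$ whose mean is the posterior mass of that part. This means cutting the part from left to right into pieces of masses $a(x)$, and assigning them the letters $x$. It takes fewer than $|\mathcal X|$ cuts per part. If the functions sum to $1$, the next output $Y$ has conditional law $P_Y$, and each part has new mass $v(Y)$. With a single part and $a=\pi$, the posterior quantile of a point moves by the map $T_0$ of [1].

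We use up to four parts. Unlikely alternatives for old bits all repeat the letter that is easiest to tell from the source, much as a special message does in [11]. The oldest bit that is still in doubt follows an optimal one-bit strategy.

Fix $r\ge1$ and $s\in(0,1)$, and let $x_*$ attain $\Lambda(s)$. For an integer $J\ge1$, put

$$\beta=\beta_r(s),\qquad \eta=\pi(x_*)e^{-br},\qquad t=\tfrac12\beta^{1/s}\eta,\qquad M=\frac{2J}{\beta\eta t}.$$

**Lemma 7.** *Let $A_1,A_2,\dots$ be at most $J$ unions of current words, and let $\mu$ be the current posterior. A matched scheme can be continued for $r$ steps, ending at a posterior $\mu'$, so that conditionally on the past, for every $i$,*

$$\mathbb E\sum_{j\le i}M^{-j}m(\mu'(A_j))^s\le4\beta\sum_{j\le i}M^{-j}m(\mu(A_j))^s .$$

*Proof.* Passing to complements, assume $m_j=\mu(A_j)\le\frac12$. Write $m_j'=m(\mu'(A_j))$.

Suppose $S\subseteq S'$ with $\mu(S')=\sigma$ and $\mu(S)\le\eta\sigma$. To *suppress $S$ within $S'$*, we assign $x_*$ to all of $S$ for $r$ steps. At each step we give $S'\setminus S$ the function $\sigma-\gamma L_{x_*}$, where $\gamma$ is the current mass of $S$. This function is in $\mathcal L$, because $\gamma\le e^{br}\eta\sigma=\pi(x_*)\sigma$. The two functions sum to $\sigma$, so in a matched continuation $S'$ keeps its mass. By (7), each $A_j\subseteq S$ then satisfies

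$$\mathbb E(m_j')^s\le e^{-r\Lambda(s)}m_j^s\le\beta m_j^s .$$

Let $i_0$ be the first index with $\mu(A_1\cup\dots\cup A_{i_0})>\eta t$. If there is none, we suppress the union of all the sets within $\mathcal I$, and are done. If $m_{i_0}\le\eta/2$, we suppress $A_1\cup\dots\cup A_{i_0}$, whose mass is at most $\eta$, within $\mathcal I$.

If $m_{i_0}>\eta/2$, use one cut to enlarge $S=A_1\cup\dots\cup A_{i_0-1}$ to a set $S'$ of mass $t$, and suppress $S$ within $S'$. Let $u=\mu(A_{i_0}\setminus S')/(1-t)\le2m_{i_0}$. Take an admissible martingale from $u$ with $\mathbb E\,m(U_r)^s\le\beta m(u)^s$. Give $(1-t)v_j$ to $A_{i_0}\setminus S'$, and $(1-t)(1-v_j)$ to the remaining part. The four functions sum to $1$, and at most $\kappa$ cuts are made per step. At the end $m'_{i_0}\le t+m(U_r)$, so

$$\mathbb E(m_{i_0}')^s\le t^s+2\beta m_{i_0}^s\le3\beta m_{i_0}^s .$$

In both cases, $\mathbb E(m_j')^s\le3\beta m_j^s$ for all $j\le i_0$. Some $j\le i_0$ has $m_j\ge\eta t/J$. Hence the later indices contribute at most

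$$\sum_{j>i_0}M^{-j}\le2M^{-i_0-1}=\beta M^{-i_0}\frac{\eta t}J\le\beta\sum_{j\le i_0}M^{-j}m_j^s .\qquad∎$$

**Lemma 8.** $\displaystyle\liminf_{\ell\to\infty}\frac1\ell\ln\frac1{\rho(\ell)}\ge\underline E$.

*Proof.* Take $h=r\lceil\sqrt\ell\,\rceil$, with $\ell$ large enough that $g\ge1$. At time $nh$, the estimate $\hat w_{n-g}$ is determined by the past outputs. Let $\mathcal W_n$ be the list of $nh$-words inside it whose depth relative to it is at most $\ell^2$. The list is empty if $\hat w_{n-g}$ does not exist. By the counting property, $|\mathcal W_n|\le1+2\kappa\ell^3$, and the list misses at most a fraction $\kappa\ell2^{-\ell^2}$ of $\hat w_{n-g}$. So (7) gives

$$\mathbb P(\mathcal G_{n-1},\ w_n\notin\mathcal W_n)\le e^{b\ell}\kappa\ell\,2^{-\ell^2}.\tag{8}$$

Label the listed words by distinct nonzero strings of $J_0=O(\ln\ell)$ bits, and give the rest of $\mathcal I$ the zero label. Each coordinate of the label defines a set, namely the set where it equals one. Append these $J_0$ sets to a queue, and remove them after $g$ epochs. The queue holds at most $J=gJ_0=O(\sqrt\ell\ln\ell)$ sets. The scheme applies Lemma 7 every $r$ steps to the sets in the queue, oldest first.

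Number the sets in order of arrival, and fix a set $A_i$ that arrives at time $nh$. Consider the sum of $M^{i-j}m(\mu_k(A_j))^s$ over the sets with $j\le i$ that are still in the queue. It starts at no more than $JM^J$. Removals only decrease it, and every $r$ steps multiply its expectation by at most $4\beta$. Since $m\le m^s$,

$$\mathbb E\,m\big(\mu_{(n+g)h}(A_i)\big)\le JM^J(4\beta)^{gh/r}=e^{o(\ell)}(4\beta)^{\ell/r}.$$

Let $\Sigma$ be the sum of $m(\mu_{(n+g)h}(A_i))$ over the $J_0$ sets that arrive at time $nh$. The label formed from the likelier value of each bit has posterior probability at least $1-\Sigma$. If $w_n\in\mathcal W_n$, if $\Theta$ carries that label, and if $\Sigma<\frac12$, then $\hat w_n=w_n$. Therefore

$$\mathbb P(w_n\in\mathcal W_n,\ \hat w_n\ne w_n)\le3\,\mathbb E\Sigma .$$

Together with (8) and Lemma 6, this gives $\rho(\ell)\le e^{o(\ell)}(4\beta_r(s))^{\ell/r}$. By submultiplicativity, replacing $r$ with its large multiples removes the factor $4$ from the exponent. Now take the supremum over $r$ and $s$. ∎

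Lemmas 1, 2, 3, 5 and 8 together give the main result.

**Theorem 1.** *For a memoryless source over a finite alphabet, a finite distortion measure with a finite reconstruction alphabet, and a slope satisfying (1),*

$$0<\underline E\le\liminf_{\ell\to\infty}\frac1\ell\ln\frac1{\rho(\ell)}\le\limsup_{\ell\to\infty}\frac1\ell\ln\frac1{\rho(\ell)}\le\overline E\le E_{\rm C}.$$

*(a) If the test channel has full rank, then*

$$\lim_{\ell\to\infty}\frac1\ell\ln\frac1{\rho(\ell)}=\underline E=\overline E=\lim_{n\to\infty}\frac1n\ln\frac1{\mathcal T^nm(1/2)} .$$

*(b) If a letter attaining $E_{\rm C}$ has probability at least $\frac12$ under some optimal law, the same holds for any rank, and the common value is $E_{\rm C}$.*

**Remark.** Under (1), every binary source has a full-rank test channel, since the span contains both $1$ and a nonconstant function. Full rank also holds for every source at all large $\lambda$ if $\mathcal X=\mathcal Y$ and $d$ vanishes exactly on the diagonal, since optimal laws then tend to the diagonal law. In case (a), the quantities $\alpha_n$ and $\beta_n(s)$ bound the exponent from both sides at every $n$, and these bounds can be made arbitrarily tight.

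**Example 1 (Symmetric Binary Source).** Let $Y\sim{\rm Bern}(\frac12)$, with Hamming distortion and $\lambda=\ln\frac{1-D}D$, where $0<D<\frac12$. Part (b) gives the exponent

$$E_{\rm C}=-\min_{0\le s\le1}\ln\frac{(2D)^s+(2-2D)^s}2=R(D^*),\qquad D^*=\frac{\ln(2-2D)}{\ln\frac{1-D}D}.$$

At $D=0.11$ this is about $0.104$. Without feedforward, Proposition 1 gives redundancy at least $c/\ell^2$.

Here the unmodified map $T_0$ of [1], which cuts at the posterior median, already attains the exponent. Use it with $h=1$, and let $k=n+\ell-1$. Draw $\Theta'$ from $\mu_k$, independently of $\Theta$ given $Y^k$. Then $\mathbb P(\hat w_n\ne w_n)\le2\,\mathbb P(\Theta'\notin w_n)$.

Suppose the words of $\Theta$ and $\Theta'$ first differ at step $j\le n$, and put $i=k-j+1$. Both points lie in the $(j-1)$-word that is cut at step $j$. Either $\Theta$ lies in its depth-$i$ subinterval containing the cut, or the points are separated by the midpoint of one of the $i$ shallower subintervals containing the cut. These midpoints play the role of the forbidden points of [2].

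The first event has probability at most $2^{-i}\le e^{-E_{\rm C}i}$. For the second, each midpoint is determined by $Y^{j-1}$, and its lighter side always receives a single letter. So, as in the analysis of noisy bisection in [12], the final posterior mass $U$ to its left satisfies $\mathbb E\,m(U)^s\le e^{-E_{\rm C}i}$ at the optimal $s$, by (2). It separates the points with probability $2\mathbb E\,U(1-U)\le2e^{-E_{\rm C}i}$. Summing over $i\ge\ell$ and applying Lemma 6, the redundancy of this protocol is $O(\ell^2e^{-E_{\rm C}\ell})$.

**Example 2 (Biased Binary Source).** The exponent can be strictly smaller than $E_{\rm C}$. Let $Y\sim{\rm Bern}(p)$, with the same $d$ and $\lambda$, and $0<D<p<\frac12$. Each $v\in\mathcal V$ of mean $u$ has the form $\mathbb E[a(X)|Y]$ with $0\le a\le1$. So ${\rm Var}\,v\le\varrho^2u(1-u)$, where $\varrho$ is the correlation coefficient of $X$ and $Y$. For $\psi(u)=u(1-u)$, this says that $\mathcal T\psi\ge(1-\varrho^2)\psi$. Hence the exponent given by part (a) is at most

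$$-\ln(1-\varrho^2)=\ln\frac{p(1-p)}{D(1-D)} .$$

This tends to zero as $D\to p$. In contrast, $E_{\rm C}$ is at least the Chernoff information between ${\rm Bern}(1-D)$ and ${\rm Bern}(p)$, which stays bounded away from zero.

## 5 Conclusions

For finite memoryless sources with finite distortion and positive rate, a variable-rate code with feedforward can reach redundancy $\varepsilon$ with a delay of order $\ln(1/\varepsilon)$, and this order is necessary. For full-rank test channels, the constant is determined by a one-bit feedback communication problem. For rank-deficient channels outside case (b), we have not determined whether $\underline E=\overline E$. The subexponential factors, and the corresponding question for sources with memory, also remain open.

## References

[1] O. Shayevitz, "A symbolic dynamical system approach to lossy source coding with feedforward," arXiv:1001.3486, 2010.

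[2] O. Shayevitz, E. Meron, M. Feder and R. Zamir, "Delay and redundancy in lossless source coding," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[3] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] T. Weissman and N. Merhav, "On competitive prediction and its relation to rate-distortion theory," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[5] R. Venkataramanan and S. S. Pradhan, "Source coding with feed-forward: Rate-distortion theorems and error exponents for a general source," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[6] E. Martinian and G. W. Wornell, "Source coding with fixed lag side information," in *Proc. 42nd Allerton Conference*, 2004.

[7] Z. Zhang, E.-H. Yang and V. K. Wei, "The redundancy of source coding with a fidelity criterion, Part I: Known statistics," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

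[8] Y. Fan, "Exact redundancy under average and almost-sure distortion constraints," arXiv:2611.19729, 2026.

[9] H. Asnani and T. Weissman, "On real time coding with limited lookahead," arXiv:1105.5755, 2011.

[10] T. Berger, *Rate Distortion Theory*, Prentice-Hall, 1971.

[11] S. Borade, B. Nakiboğlu and L. Zheng, "Unequal error protection: An information-theoretic perspective," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[12] R. Waeber, P. I. Frazier and S. G. Henderson, "Bisection search with noisy responses," *SIAM J. Control Optim.*, vol. 51, 2013.
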